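# Equilibrium Bandits: The Exact Price of Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent steers a hidden system with one of $K$ actions for $T$ steps. Each action drives the system towards its own equilibrium on a time scale $\tau_c$, and the agent sees only noisy rewards. Chandak, Bistritz and Bambos introduced this problem and proved a regret bound of $O(\log T+\tau_c\log\tau_c+\tau_c\log\log T)$ for fixed gaps. We present Accelerated UECB, which needs no further information and has regret $O(\log T+\tau_c)$, with the optimal coefficient of $\log T$. We also determine the minimax regret up to universal constants, jointly in $K$, $T$, $\tau_c$, the noise level and the smallest gap $\Delta$. Without noise, convergence costs $\Theta(\tau_c\log^*(1/\Delta))$ per action over long horizons, where $\log^*$ is the iterated logarithm. With unit noise, it costs $\Theta(\tau_c\log\log\tau_c)$ per action at the worst gap. The lower bounds hold even for linear dynamics.

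## 1 Introduction

A new toll, price rule or public health measure shows its full effect only after the population has adjusted to it. A planner who compares such measures therefore pays for every change of policy. Long trials reduce the number of changes, but they are expensive when the policy on trial is poor.

Chandak, Bistritz and Bambos [1] formalized this as the *equilibrium bandit* problem. For gaps $\Delta_a$, noise level $\sigma$ and convergence time $\tau_c$, their main theorem bounds the regret of their Upper Equilibrium Concentration Bound (UECB) algorithm by

$$
O\Bigg(\sum_{a\ne a^*}\bigg[\frac{\sigma^2\log T}{\Delta_a}+\tau_c\log\Big(\tau_c\log\frac1{\Delta_a}\Big)+\tau_c\log\frac{\sigma^2\log T}{\Delta_a^2}\bigg]\Bigg). \tag{1}
$$

The convergence term in their lower bound is $\tau_c\Delta_a\log(1/\Delta_a)$. As the gap shrinks, this term vanishes, while the convergence terms in (1) diverge. The true cost of convergence was thus left open.

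We determine this cost. Our algorithm, Accelerated UECB (A-UECB), replaces the last two terms of (1) by one term $\tau_c\Psi(1/\Delta_a)$. The function $\Psi$ is explicit and does not depend on $T$. For a fixed gap, it is bounded uniformly in $\tau_c$. A matching lower bound shows that $\Psi$ is the correct function.

The algorithm rests on two ideas. First, it makes each trial as long as it can while risking only the cost of one switch, so the trial lengths initially grow like a tower of exponentials. Second, it uses these trials to estimate the gaps before it starts the exploration that grows with $\log T$. The estimates set the lengths of all later trials, which separates the cost of convergence from the horizon.

### 1.1 Related Work

The closest work is [1], and we know of no later improvement of (1). We take from it the model, the use of convergence bounds in an optimistic index, and the idea of averaging over the second half of an epoch.

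Related models have hidden Markovian states. Fiez, Sekar and Ratliff [2] use linearly growing epochs and a bonus for mixing error, and obtain logarithmic regret counted per epoch. Our second stage uses both devices. Hira, Boone, Ayesta and Verloop [3] obtain $O(\log T)$ instance-dependent regret and $O(\sqrt{T\log T})$ worst-case regret when a bound on the bias is known. Their transitions are random, so their setting differs from ours. Our rates rely on deterministic geometric convergence.

A transient resembles a switching cost, and a fixed switching cost is known to be asymptotically negligible [4]. Schedules with $\log\log T$ stages, and lower bounds that force a switch in each of a sequence of time windows, were developed for switching costs and batched bandits [5, 6, 7]. Simchi-Levi and Xu [8] characterize the regret under a switching budget up to logarithmic factors. We adapt both the schedules and the window argument. Our bounds must be tight up to constants, because the factor we seek is at most doubly logarithmic. A transient also hides information, which a switching fee does not, and this is the source of our $\log^*$ term. Iterated logarithms arise for other reasons in batched learning [9, 10].

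The noise bonus in our second stage follows MOSS and its variants [11, 12, 13]. Its analysis uses the peeling argument of [14].

## 2 Problem Formulation

There are $K\ge2$ actions. The hidden state $z_t$ lies in a closed subset $\mathcal Z$ of the ball of radius $1/2$ for some norm on $\mathbb R^d$. At time $t$, the agent plays $a_t$ and observes $y_t$, where

$$
x_t=f(a_t;z_t),\qquad y_t=x_t+\eta_t,\qquad z_{t+1}=g(a_t;z_t).
$$

Each $f(a;\cdot)$ takes values in $[0,1]$ and is $L$-Lipschitz. The noise is i.i.d., with $\mathbb E e^{\lambda\eta_t}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$.

**Assumption 1.** There is $\tau_c\ge1$ such that every action $a$ has a state $z_a^*\in\mathcal Z$ satisfying
$$\|g(a;z)-z_a^*\|\le e^{-1/\tau_c}\|z-z_a^*\|\quad\text{for all }z\in\mathcal Z.$$

In [1], the contraction factor is required to be strictly below $e^{-1/\tau_c}$. Our lower-bound instances meet that requirement too.

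Let $x_a^*=f(a;z_a^*)$, and fix an action $a^*$ that maximizes it. Write $\Delta_a=x^*_{a^*}-x_a^*$ and $\Delta_{\min}=\min_{a\ne a^*}\Delta_a$. The regret is $R(T)=\sum_{t\le T}(x^*_{a^*}-y_t)$. As in [1], the agent knows $\tau_c$, $L$ and $\sigma$, but not $f$, $g$ or $T$.

Throughout, $C$ and $c$ denote positive universal constants that may change between occurrences. Logarithms are natural, and $\log^*u$ is the number of times $\log$ must be applied to $u$ to reach a value of at most 1. Define

$$
\tau=\big\lceil\max\{\tau_c,\ \tau_c\log L,\ \sigma^2\}\big\rceil,\qquad Q=\lfloor\tau/\sigma^2\rfloor\ge1 .
$$

Then $\sigma^2\le\tau/Q\le2\sigma^2$. For $u\ge1$, put $\bar u=\min\{u,Q\}$ and

$$
\Psi(u)=1+\log^*\bar u+\log\frac{\log(eQ)}{\log(eQ/\bar u)} .
$$

When $\sigma=0$, we set $Q=\infty$, and we read $1/Q$, the last term of $\Psi$, and every term with a factor $\sigma^2$ as zero. The function $\Psi$ is nondecreasing. The ratio in its last term is at most $1+\log\bar u$, so

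$$
\Psi(u)\le C\log\log\big(e^e\min\{u,Q\}\big). \tag{2}
$$

A-UECB is given in Section 3. It has one parameter $\kappa\in[1,K]$.

**Theorem 1.** *Suppose that Assumption 1 holds and $\Delta_{\min}>0$. For every $T\ge1$, A-UECB with $\kappa=1$ satisfies*

$$
\mathbb E[R(T)]\le C\sum_{a\ne a^*}\bigg[\frac{\sigma^2}{\Delta_a}\log\Big(e+\frac{T\Delta_a^2}{\sigma^2}\Big)+\tau\,\Psi\Big(\frac1{\Delta_a}\Big)\bigg]. \tag{3}
$$

*Moreover, for every $\kappa\in[1,K]$,*
$$\limsup_{T\to\infty}\frac{\mathbb E[R(T)]}{\log T}\le\sum_{a\ne a^*}\frac{2\sigma^2}{\Delta_a}.$$

To compare with (1), treat $L$ as a constant, as (1) does. The first term of (3) is at most $\sigma^2\log(eT)/\Delta_a+1$. If $\sigma^2$ attains the maximum that defines $\tau$, then $Q=1$ and the first term absorbs the second. Otherwise $\tau=O(\tau_c)$. By (2), Theorem 1 therefore removes both $\tau_c\log\tau_c$ and the whole last term of (1). The coefficient $2\sigma^2/\Delta_a$ matches the Lai–Robbins lower bound for Gaussian stochastic bandits [15], which are a special case.

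The next theorem shows that $\Psi$ cannot be improved. Let $\mathfrak R$ be the infimum, over all algorithms, of the worst expected regret on instances with given $K,\tau_c,\sigma$, with $L=1$ and with $\Delta_{\min}\ge\Delta$. These algorithms may randomize and may know $T$ and $\Delta$.

**Theorem 2.** *Let $K\ge2$, $\tau_c\ge1$, $\sigma\ge0$, $0\le\Delta\le1/12$ and $T\ge K\tau$. Put*
$$\gamma=\max\big\{\Delta,\ \sigma\sqrt{K/T},\ K\tau/T\big\}.$$
*Then, up to universal constant factors,*

$$
\mathfrak R\asymp\frac{K\sigma^2}{\gamma}\log\Big(e+\frac{T\gamma^2}{K\sigma^2}\Big)+K\tau\,\Psi\Big(\frac1\gamma\Big). \tag{4}
$$

*A-UECB with $\kappa=K$ attains this rate without knowing $T$ or $\Delta$.*

For $\Delta=0$, considering $T\le K\tau^2/\sigma^2$ and $T>K\tau^2/\sigma^2$ separately gives

$$
\mathfrak R\asymp\sigma\sqrt{KT}+K\tau\,\Psi\big(T/(K\tau)\big).
$$

For another example, take $K=2$, $\sigma=1$, a large integer $\tau_c$, $T=2\tau_c^2$ and $\Delta=(\log\tau_c)/\tau_c$. Then $(\log T)/\Delta=O(\tau_c)$, but $\mathfrak R\asymp\tau_c\log\log\tau_c$. Hence no algorithm achieves $O(\sum_a\sigma^2\log T/\Delta_a+K\tau_c)$ uniformly over the gaps.

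## 3 A-UECB Algorithm

An *epoch* is a block of consecutive plays of one action. We first explain the epoch lengths when there is no noise.

### 3.1 The Noiseless Case

An epoch of about $\tau u$ steps reveals the equilibrium reward up to an error $O(2^{-u})$. An optimistic agent returns to this action only if its gap is $O(2^{-u})$. It can then hold the action for about $\tau2^u$ steps and lose only $O(\tau)$, which is what the switch may cost anyway.

We therefore give the $k$-th epoch of each action length $2\tau u_k$, where $u_1=1$ and $u_{k+1}=2^{u_k}$. Action $a$ is abandoned once $u_k$ exceeds a constant times $1/\Delta_a$. Setting $\sigma=0$ in Theorems 1 and 2 gives the following.

**Corollary 1.** *Without noise, A-UECB satisfies $R(T)\le C\tau\sum_{a\ne a^*}(1+\log^*(1/\Delta_a))$ for every $T$. In the setting of Theorem 2,*
$$\mathfrak R\asymp K\tau_c\Big(1+\log^*\min\Big\{\frac1\Delta,\frac{T}{K\tau}\Big\}\Big).$$

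### 3.2 The Noisy Case

With noise, an epoch of about $\tau u$ steps also has a sampling error of order $(Qu)^{-1/2}$. This limits how fast the epochs can grow. We use

$$
u_1=1,\qquad u_{k+1}=\max\Big\{2u_k,\ \big\lceil\min\{2^{u_k},\,Q^{1/4}u_k^{3/4}\}\big\rceil\Big\}.
$$

These are integers, and they satisfy

$$
2u_k\le u_{k+1}\le2^{u_k},\qquad u_{k+1}\le2u_k\max\{1,(Q/u_k)^{1/4}\}. \tag{5}
$$

Let $h(r)=\log(e+r)+3\log\log(e+r)$ for $r\ge0$. This function is increasing, and $1\le h(r)\le4\log(e+r)$.

---

**Algorithm 1: A-UECB**

**Input:** $\tau_c$, $L$, $\sigma$ and $\kappa$. Ties are broken by a fixed rule.

**Stage 1** lasts exactly $T_1=4K\tau Q$ steps, with its last epoch cut short if necessary. The $k$-th epoch of each action has length $2\tau u_k$.

1. Play one epoch of each action.
2. If $a$ has completed $k$ epochs, let $\hat x_{a,k}$ be the mean observation in the second half of the latest one. Set
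$$U_a=\hat x_{a,k}+5/u_{k+1}.$$
3. Select an action that maximizes $U_a$, play its next epoch, and return to step 2.

**Gap estimates.** Among the selections of Stage 1, take one at which $\max_bU_b$ was smallest. Let $V$ be that value, and let $\tilde x_a$ be the estimate held by action $a$ at that moment. Set
$$\hat\Delta_a=V-\tilde x_a+1/Q,\qquad d_a=\lceil\tau/\hat\Delta_a\rceil .$$

**Stage 2** resets all counts and averages. The $k$-th epoch of action $a$ now has length $(2k-1)d_a$.

1. Play one epoch of each action.
2. Suppose that $s$ steps of Stage 2 have passed and that $a$ has completed $k$ epochs. These contain $n=k^2d_a$ observations, with mean $\bar y_a$. Set
$$U'_a=\bar y_a+\frac{3\tau k}{n}+\sigma\sqrt{\frac{2h(s/(\kappa n))}{n}} .$$
3. Select an action that maximizes $U'_a$, play its next epoch, and return to step 2.

---

A few comments are in order.

- A *selection* always means an execution of step 3. When $\sigma=0$, Stage 1 never ends and $\kappa$ plays no role.
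- The bonus in Stage 1 does not depend on time. Its product with the length of the next epoch is always $10\tau$.
- The length $d_a$ is meant to be of order $\min\{\tau/\Delta_a,\tau Q\}$. At that length, the cost of a switch is covered by the regret due to the gap or to the noise.
- Without knowledge of $\tau_c$, no bound polynomial in $\tau_c$ and $\log T$ is possible (Proposition 1 in the appendix).

## 4 Regret Analysis

This section states the lemmas behind the upper bounds. Their proofs are in the appendix. The first lemma is the only place where the dynamics are used.

**Lemma 1.** *If $a_{t-j}=\dots=a_t=a$, then $|x_t-x_a^*|\le\min\{1,e^{1-j/\tau}\}$. The sum of $|x_t-x_a^*|$ over any block of consecutive plays of $a$ is at most $3\tau$.*

Fix $T$. Let $N_a$ be the number of plays of $a$ in Stage 1 up to time $T$, and let $M_a$ be the number of its Stage 1 epochs begun by then. Define $N'_a$ and $M'_a$ in the same way for Stage 2.

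Split the action sequence into maximal constant blocks. The blocks of $a^*$ outnumber the other blocks by at most one. Lemma 1 therefore gives

$$
\mathbb E[R(T)]\le3\tau+\mathbb E\sum_{a\ne a^*}(\Delta_aN_a+6\tau M_a)+\mathbb E\sum_{a\ne a^*}(\Delta_aN'_a+6\tau M'_a). \tag{6}
$$

To treat both theorems together, fix an arbitrary $\gamma\in(0,1]$ and write

$$
\gamma_a=\max\{\Delta_a,\gamma\},\qquad\Gamma=\gamma T\cdot\mathbf 1\{\gamma>\Delta_{\min}\}.
$$

The function $\Psi$ enters as the number of epochs needed to reach a given length.

**Lemma 2.** *For every finite $u\in[1,Q]$, the index $k(u)=\min\{k:u_k\ge u\}$ is at most $C\Psi(u)$.*

A union bound over actions or times would add a factor that can exceed $\Psi$. We instead collect all Stage 1 errors of an action in one random variable with bounded mean.

**Lemma 3.** *There are random variables $G_a\ge0$ with $\mathbb EG_a\le C$ such that, for every completed epoch of Stage 1,*
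$$|\hat x_{a,k}-x_a^*|\le\frac4{u_{k+1}}+\frac1Q+\frac{G_a}{Q+u_{k+1}} .$$

These two lemmas control the first sum in (6).

**Lemma 4.** *Stage 1 satisfies*
$$\mathbb E\sum_{a\ne a^*}(\Delta_aN_a+6\tau M_a)\le C\tau\sum_{a\ne a^*}\Psi(1/\gamma_a)+C\Gamma .$$

The next lemma says that the lengths passed to Stage 2 are neither too long nor too short.

**Lemma 5.** *If $\sigma>0$, then for every action $a$,*
$$\mathbb E[\Delta_ad_a]\le C\tau\qquad\text{and}\qquad\mathbb E[\tau^2/d_a]\le C(\tau\Delta_a+\sigma^2).$$

As a result, the bound for Stage 2 involves $\tau$ only through an additive term of order $K\tau$, however long the stage runs.

**Lemma 6.** *For every $\delta\in(0,1/6]$,*

$$
\begin{aligned}
\mathbb E\sum_{a\ne a^*}(\Delta_aN'_a+6\tau M'_a)\le{}&(2+C\delta)\sum_{a\ne a^*}\frac{\sigma^2}{\gamma_a}\,h\Big(\frac{T\gamma_a^2}{\kappa\sigma^2}\Big)\\
&+\frac C{\delta^2}\bigg(\frac{\kappa\sigma^2}\gamma+\sum_{a\ne a^*}\frac{\sigma^2}{\gamma_a}+K\tau\bigg)+C\Gamma .
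\end{aligned}
$$

Both upper bounds follow from (6) and Lemmas 4 and 6 by choosing $\gamma$ and $\delta$.

## 5 Applications

### 5.1 Exponentially Stable Systems

The upper bounds only use the inequality $|x_t-x_a^*|\le Le^{-j/\tau_c}$ after $j$ earlier consecutive plays of $a$. They therefore cover systems that overshoot before settling. If $\|g^{(j)}(a;z)-z_a^*\|\le Ae^{-j/\tau_c}$ for all $a,z,j$, it suffices to replace $L$ by $AL$. The dependence on this constant is logarithmic, whereas the explicit bound in the appendix of [1] is linear in $L$.

### 5.2 Strongly Monotone Games

In the game control problem of [1], the players update $z_{t+1}=z_t+\alpha H(a_t;z_t)$. Suppose that $-H(a;\cdot)$ is $\lambda$-strongly monotone and $\beta$-Lipschitz, and that it vanishes at $z_a^*$. Each step then multiplies the Euclidean distance to equilibrium by at most $(1-2\alpha\lambda+\alpha^2\beta^2)^{1/2}$ [1, Proposition 2].

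For $\alpha=\lambda/\beta^2$, Assumption 1 holds with $\tau_c=2\beta^2/\lambda^2$. With $K$, $L$, $\sigma$ and the gaps fixed, Theorem 1 gives regret $O(\log T+\beta^2/\lambda^2)$.

## 6 Conclusions

We determined the minimax regret of equilibrium bandits up to universal constants. It is the regret of a stochastic bandit plus a convergence cost that stays bounded as the horizon grows. A-UECB attains this rate, and it has the optimal asymptotic coefficient.

The finite-time bounds of Theorems 1 and 2 use different values of $\kappa$, and it would be useful to obtain both with one tuning. Our lower bound fixes $L=1$, so the exact dependence on $L$ remains open. So does the corresponding rate for random dynamics.

## A Appendix

### A.1 Lower Bound in Theorem 2

We use the chain rule for relative entropy and two standard inequalities [16, Chapters 14 and 15]. For probability laws $P,P'$ and any event $A$, the Pinsker and Bretagnolle–Huber inequalities state that

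$$
|P(A)-P'(A)|\le\sqrt{\mathrm{KL}(P\|P')/2},\qquad P(A)+P'(A^c)\ge\tfrac12e^{-\mathrm{KL}(P\|P')}.
$$

Take the noise to be $N(0,\sigma^2)$. Fix an algorithm, and let $\bar R$ be its worst expected regret at time $T$ over the class in Theorem 2. Since $T\ge K\tau\ge K\sigma^2$, we have $\gamma\le1$. Put $\theta=\min\{\gamma,1/12\}$, so that $\theta\ge\Delta$ and $\gamma/12\le\theta\le\gamma$.

**The statistical term.** This part is the usual two-instance argument. Assume $\sigma>0$, and let $\mathcal Z$ be a single point. Give action 1 the mean $1/2$ and all other actions the mean $1/2-\theta$.

Some $b\ne1$ is played at most $2\bar R/(K\theta)$ times in expectation. Form a second instance by raising its mean to $1/2+\theta$. The relative entropy between the two histories is at most $4p$, where $p=\theta\bar R/(K\sigma^2)$.

Apply the Bretagnolle–Huber inequality to the event that action 1 is played at most $T/2$ times. This gives $2\bar R\ge(\theta T/4)e^{-4p}$. With $r=T\gamma^2/(K\sigma^2)\ge1$, we obtain $8pe^{4p}\ge r/144$. Hence $p\ge c\log(e+r)$, and

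$$
\bar R\ge c\,\frac{K\sigma^2}\gamma\log\Big(e+\frac{T\gamma^2}{K\sigma^2}\Big). \tag{7}
$$

If $\sigma^2>\tau_c$, then $\tau<2\sigma^2$, $Q=1$ and $\Psi\equiv1$. In that case (7) already proves the lower bound in (4). From now on assume $\sigma^2\le\tau_c$, so that $\tau=\lceil\tau_c\rceil<2\tau_c$.

**The instances for the convergence term.** The state is a vector $q\in[0,1]^K$ with $\sum_aq(a)\le1$, and the norm is the maximum norm. After a translation, this set lies in the ball of radius $1/2$. Start from $q_1=0$ and let

$$
g(a;q)=\rho q+(1-\rho)e_a,\qquad\rho=e^{-2/\tau}<e^{-1/\tau_c},
$$

where $e_a$ is the $a$-th unit vector. Assumption 1 holds with equilibria $e_a$. The state is a function of the past actions alone. The quantity $1-q_t(b)$ is multiplied by $\rho$ when $b$ is played, and it does not decrease otherwise.

Let $\mu_1=1/6$ and $\mu_a=1/6-\theta$ for $a\ne1$. For each action $b$ and each $\epsilon\in[\theta,1/12]$, define

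$$
\begin{aligned}
f_0(a;q)&=\min\{(q(a)-2/3)_+,\ \mu_a\},\\
f_{b,\epsilon}(a;q)&=f_0(a;q)+\mathbf 1\{a=b\}\,(q(b)-1+2\epsilon)_+ .
\end{aligned}
$$

We call the added term the *bump*. The function $f_0$ varies only for $q(a)\in[2/3,5/6]$, and the bump varies only for $q(b)\in[5/6,1]$. So all these functions are 1-Lipschitz, with values in $[0,1]$.

Under $f_{b,\epsilon}$, action $b$ has equilibrium reward at least $1/6+\epsilon$. Thus all these instances have $\Delta_{\min}\ge\theta$. In each of them, no mean reward exceeds the best equilibrium reward, so every step has nonnegative expected regret.

**Lemma 7.** *Let $0\le s<s'\le T$ be integers, let $\epsilon\in[\theta,1/12]$, and put $n=8s/K$. Suppose that $s'-s\ge16\bar R/\epsilon$, and that either $\rho^n\ge2\epsilon$ or $n\epsilon^2\le\sigma^2/256$. Then the expected regret under $f_0$ during $(s,s']$ is at least $K\tau/120$.*

*Proof.* Let $A_b$ be the event that $q_t(b)\le2/3$ for all $t\in(s,s']$. Let $E_b$ be the event that $b$ is played at most $n$ times up to time $s$. On every history, at most $K/8$ of the events $E_b$ fail.

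Let $P_0$ and $P_b$ be the laws of the history under $f_0$ and $f_{b,\epsilon}$. On $A_b$, every mean reward in $(s,s']$ is at most $1/6$. Therefore
$$P_b(A_b)\le\frac{\bar R}{\epsilon(s'-s)}\le\frac1{16}.$$

Let $P'_b$ be the auxiliary law in which the bump is included only in the first $\lfloor n\rfloor$ plays of $b$. Along any history in $A_b\cap E_b$, the laws $P_b$ and $P'_b$ assign the same mean to every observation up to time $s'$. Hence
$$P'_b(A_b\cap E_b)=P_b(A_b\cap E_b)\le1/16 .$$

During the first $\lfloor n\rfloor$ plays of $b$, we have $1-q_t(b)\ge\rho^n$. If $\rho^n\ge2\epsilon$, the bump vanishes in these plays and $P'_b=P_0$. Otherwise $n>0$, so the second hypothesis forces $\sigma>0$, and the chain rule gives
$$\mathrm{KL}(P_0\|P'_b)\le2n\epsilon^2/\sigma^2\le1/128 .$$
In both cases, Pinsker's inequality yields $P_0(A_b\cap E_b)\le1/8$. Consequently $\sum_bP_0(A_b)\le K/4$.

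Under $f_0$, the expected number of actions $b$ for which $q_t(b)$ exceeds $2/3$ in $(s,s']$ is thus at least $3K/4$. At most one action has $q_{s+1}(b)>1/2$. For each of the others, let $j$ count its plays in the window before the first time that $q_t(b)>2/3$. Then $\rho^j/2<1/3$, so $j>(\tau/2)\log(3/2)>\tau/5$.

Each of these plays has mean reward zero and costs $1/6$. The expected regret in the window is therefore at least $(3K/4-1)\tau/30\ge K\tau/120$. ∎

**Counting windows.** First, $\bar R\ge K\tau/192$. If $T<192\bar R$, this follows from $T\ge K\tau$. Otherwise it follows from Lemma 7 with $s=0$, $s'=T$ and $\epsilon=1/12$. Hence
$$B:=\max\{1,\bar R/(K\tau)\}\le192\bar R/(K\tau),$$
and it suffices to prove $\Psi(u)\le CB$ for $u=\min\{1/\gamma,Q\}$.

Let $F(0)=12$, and let $F(w)=64\min\{e^{16w},\sqrt{Qw}\}$ for $w\ge1$. Define
$$w_0=0,\qquad w_{j+1}=w_j+\lceil16BF(w_j)\rceil,$$
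and let $J$ be the last index with $w_J\le u$.

For $j<J$, we apply Lemma 7 with $s=K\tau w_j$, $s'=K\tau w_{j+1}$ and $\epsilon=1/F(w_j)$. Its hypotheses hold for the following reasons.

- We have $s'\le K\tau/\gamma\le T$ and $s'-s\ge16\bar R/\epsilon$.
- We have $12\le F(w_j)\le w_{j+1}\le1/\theta$, so $\epsilon\in[\theta,1/12]$.
- Here $n=8\tau w_j$. If $j=0$, or if the exponential attains the minimum in $F$, then $\rho^n=e^{-16w_j}\ge2\epsilon$. Otherwise $n\epsilon^2=\tau/(512Q)\le\sigma^2/256$.

The windows are disjoint, so $\bar R\ge JK\tau/120$. This gives $J\le120B$.

It remains to use $w_{J+1}>u$. Put $H=1152B$, and note that $192B\le w_1\le193B$. For $1\le j\le J$, we have $w_j\le Q$ and hence $w_j\le F(w_j)$. Therefore

$$
w_{j+1}\le18BF(w_j)=H\min\{e^{16w_j},\sqrt{Qw_j}\}. \tag{8}
$$

Since $H\le6w_j$ and $w_j\ge192$, the first bound in (8) gives $w_{j+1}\le\exp(\exp w_j)$. Thus
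$$\log^*u\le2J+\log^*(193B)\le CB .$$

If $Q<\infty$, put $p_j=\log(H^2Q/w_j)$. Then $p_1\ge\log(eQ)$, and the second bound in (8) gives $p_{j+1}\ge p_j/2$. Hence
$$2^{-J}\log(eQ)\le p_{J+1}\le\log(H^2Q/u)\le2\log H\cdot\log(eQ/u).$$
The last term of $\Psi(u)$ is therefore at most $J\log2+\log(2\log H)\le CB$.

We conclude that $\bar R\ge cK\tau\Psi(1/\gamma)$. Together with (7), this proves the lower bound in (4). ∎

### A.2 Unknown Convergence Time

A different obstruction to learning without prior knowledge, for Markovian bandits, is proved in [3].

**Proposition 1.** *Fix $T\ge2$ and $A\ge1$. Suppose an algorithm has expected regret at most $A\log T$ on a stochastic bandit with means $(1/2,1/4)$. Then its expected regret is at least $T/8$ on an equilibrium bandit with the same noise, $L=1$, gap $1/4$ and $\tau_c=24A\log T$.*

*Proof.* Use the dynamics of Section A.1 with $K=2$ and $\rho=e^{-2/\tau_c}$. Let $f(1;q)=1/2$ and $f(2;q)=1/4+(q(2)-1/2)_+$. Since $e^{-2/3}>1/2$, this instance agrees with the stochastic one as long as action 2 has been played at most $\tau_c/3$ times.

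In the stochastic instance, action 2 is played at most $4A\log T=\tau_c/6$ times in expectation. By Markov's inequality, the instances agree up to time $T$ with probability at least $1/2$. On that event, every mean reward is at least $1/4$ below the optimum $3/4$. No mean reward ever exceeds $3/4$, so the claim follows. ∎

### A.3 Proof of Lemma 1

The set $\mathcal Z$ has diameter at most 1, so $|x_t-x_a^*|\le\min\{1,Le^{-j/\tau_c}\}$. This proves the first claim for $j\le\tau$. For $j>\tau$,
$$\log L-j/\tau_c\le(\tau-j)/\tau_c\le1-j/\tau .$$
Summing over $j\ge0$ gives at most $\tau+1+\sum_{i\ge1}e^{-i/\tau}\le3\tau$. ∎

### A.4 Proof of Lemma 2

It suffices to count the indices $k$ with $u_{k+1}<u$. Each of them satisfies $u_{k+1}\ge2^{u_k}$ or $u_{k+1}\ge Q^{1/4}u_k^{3/4}$.

The sequence is increasing, and $2^{2^r}\ge e^r$ for $r\ge1$. So any two steps of the first kind raise $\log^*u_k$ by at least one. There are therefore at most $2\log^*u+1$ such steps. If $Q=\infty$, every step is of this kind.

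If $Q<\infty$, put $p_k=\log(eQ/u_k)$. This sequence decreases from $\log(eQ)$, and it stays above $\log(eQ/u)$ during the steps being counted. At most two of these steps have $p_k<2$, because then $Q/e<u_k<Q$ and $u_k$ at least doubles.

Every other step of the second kind has $p_{k+1}\le\frac14+\frac34p_k\le\frac78p_k$. The number of these steps is at most
$$\frac1{\log(8/7)}\log\frac{\log(eQ)}{\log(eQ/u)} .\qquad∎$$

### A.5 Proof of Lemma 3

The noise is i.i.d., so we may generate it from independent infinite sequences, one for each action and stage. The $i$-th play of an action in a stage uses the $i$-th term of the corresponding sequence. We use this representation in the remaining proofs.

Let $\xi_{a,k}$ be the mean noise in the second half of the $k$-th Stage 1 epoch of $a$. It is defined whether or not that epoch is played. By Lemma 1 and (5),

$$
|\hat x_{a,k}-x_a^*|\le e^{1-u_k}+|\xi_{a,k}|\le3/u_{k+1}+|\xi_{a,k}| .
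$$

If $\sigma=0$, take $G_a=0$. Otherwise put $b_k=1/u_{k+1}+1/Q$ and

$$
G_a=\sum_{k\ge1}(Q+u_{k+1})\,(|\xi_{a,k}|-b_k)_+ .
$$

The inequality in the lemma follows at once. It remains to bound $\mathbb EG_a$.

Let $r_k=Q/u_k$. Since $\sigma^2\le\tau/Q$, the variable $\xi_{a,k}$ is subgaussian with parameter $s_k=(Qu_k)^{-1/2}=\sqrt{r_k}/Q$. Hence

$$
\mathbb E(|\xi_{a,k}|-b_k)_+\le\int_0^\infty2e^{-(b_k+w)^2/(2s_k^2)}\,dw\le3s_ke^{-b_k^2/(2s_k^2)} .
$$

We use (5) in two cases.

- If $r_k\ge1$, then $u_{k+1}\le2Q$ and $b_k/s_k\ge r_k^{1/4}/2$. The $k$-th term of $\mathbb EG_a$ is at most $9\sqrt{r_k}\,e^{-\sqrt{r_k}/8}$.
- If $r_k<1$, then $u_{k+1}\le2Q/r_k$ and $b_k/s_k\ge r_k^{-1/2}$. The term is at most $9r_k^{-1/2}e^{-1/(2r_k)}$.

Both bounds are at most $C\min\{r_k,1/r_k\}$. Since $r_{k+1}\le r_k/2$, their sum over $k$ is at most $C$. ∎

### A.6 Proof of Lemma 4

By Lemma 3, an action that has completed $k$ epochs satisfies

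$$
x_a^*-\frac{1+G_a}Q\le U_a\le x_a^*+\frac{9+G_a}{u_{k+1}}+\frac1Q . \tag{9}
$$

Suppose that $a$ is selected at least once in Stage 1 by time $T$. Let $W_a$ be its index at the last such selection, and let that selection begin its epoch $k+1$. Epoch lengths at least double, so $N_a\le4\tau u_{k+1}$. The upper bound in (9) gives

$$
(W_a-x_a^*)N_a\le4\tau(9+G_a)+N_a/Q . \tag{10}
$$

The index $W_a$ was maximal, so (9) also gives $W_a\ge x_{a^*}^*-(1+G_{a^*})/Q$. Therefore

$$
\Delta_aN_a\le4\tau(9+G_a)+(2+G_{a^*})N_a/Q .
$$

This holds for actions that are never selected as well, because they have $N_a\le2\tau$. Since $\sum_aN_a/Q\le4K\tau$, summing gives

$$
\mathbb E\sum_a\Delta_aN_a\le CK\tau. \tag{11}
$$

Now take $u=\min\{1/\gamma_a,Q\}$. The epochs of $a$ numbered $k(u),\dots,M_a-1$ are complete, and each has length at least $2\tau u$. Thus $M_a\le k(u)+N_a/(2\tau u)$. Lemma 2 yields

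$$
\tau M_a\le C\tau\Psi(1/\gamma_a)+\gamma_aN_a+N_a/Q .
$$

Sum this over $a\ne a^*$, using $\sum_{a\ne a^*}\gamma_aN_a\le\sum_a\Delta_aN_a+\Gamma$ and (11). The resulting terms of order $K\tau$ are absorbed because $\Psi\ge1$ and $K\le2(K-1)$. ∎

### A.7 Proof of Lemma 5

Stage 1 contains a selection because $T_1>2K\tau$. Consider the selection that defines $V$, and suppose that $a$ has then completed $k$ epochs. Since $V\ge U_a$, we have $V-\tilde x_a\ge5/u_{k+1}$. In particular, $\hat\Delta_a>0$. Lemma 3 gives

$$
|\tilde x_a-x_a^*|\le\tfrac45(V-\tilde x_a)+(1+G_a)/Q . \tag{12}
$$

By (9), $x^*_{a^*}-V\le(1+G_{a^*})/Q$. Therefore

$$
\begin{aligned}
\Delta_a&=(x^*_{a^*}-V)+(V-\tilde x_a)+(\tilde x_a-x_a^*)\\
&\le\tfrac95(V-\tilde x_a)+\frac{2+G_a+G_{a^*}}Q\le(2+G_a+G_{a^*})\hat\Delta_a .
\end{aligned}
$$

It follows that $\mathbb E[\Delta_ad_a]\le1+\tau\,\mathbb E[\Delta_a/\hat\Delta_a]\le C\tau$.

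For the second claim, the same identity and (12) give

$$
V-\tilde x_a\le5\Big(V-x^*_{a^*}+\Delta_a+\frac{1+G_a}Q\Big). \tag{13}
$$

To bound $V-x^*_{a^*}$, apply (10) with $T=T_1$. Every selected action $b$ has $W_b-x_b^*\ge V-x^*_{a^*}$, by the minimality of $V$. The selected actions account for at least $T_1-2K\tau\ge2K\tau Q$ plays. Summing (10) over them and dividing by their number of plays yields

$$
V-x^*_{a^*}\le\frac1Q+\frac2{KQ}\sum_b(9+G_b).
$$

The right side has mean at most $C/Q$. By (13), $\mathbb E\hat\Delta_a\le C(\Delta_a+1/Q)$. The claim follows from $\tau^2/d_a\le\tau\hat\Delta_a$ and $\tau/Q\le2\sigma^2$. ∎

### A.8 Proof of Lemma 6

We may assume $\sigma>0$, since otherwise Stage 2 never starts. Let $S_{a,n}$ be the sum of the first $n$ Stage 2 noise terms of action $a$. With $\sup\emptyset=0$, define

$$
\begin{aligned}
\nu_a(\epsilon)&=\sup\{n\ge1:S_{a,n}>n\epsilon\},\\
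D(\epsilon)&=\sup\Big\{s\ge0:\ -S_{a^*,n}>n\epsilon+\sigma\sqrt{2n\,h(s/(\kappa n))}\ \text{ for some }n\ge1\Big\}.
\end{aligned}
$$

**Step 1: concentration.** We show that for all $\epsilon>0$,

$$
\mathbb E\nu_a(\epsilon)\le2\sigma^2/\epsilon^2,\qquad\mathbb ED(\epsilon)\le C\kappa\sigma^2/\epsilon^2 . \tag{14}
$$

By scaling, take $\sigma=1$. Let $S_n$ denote either $S_{a,n}$ or $-S_{a,n}$. The process $e^{\lambda S_n-\lambda^2n/2}$ is a nonnegative supermartingale starting at 1. By Ville's inequality, it ever reaches $e^\beta$ with probability at most $e^{-\beta}$. For $m,w>0$, the choices $\lambda=\epsilon$ and $\lambda=w/m$ give

$$
P(\exists n\ge m:S_n\ge n\epsilon)\le e^{-m\epsilon^2/2},\qquad P(\exists n\le m:S_n\ge w)\le e^{-w^2/(2m)} .
$$

Summing the first bound over the integers $m\ge1$ proves the claim for $\nu_a$.

For $\beta\ge1$, split $[m,2m]$ into $\lceil\beta\rceil$ equal intervals. Each such interval $[m',m'']$ has $m''/m'\le1+1/\beta$. By the second bound, the probability that $S_n\ge\sqrt{2n\beta}$ somewhere in it is at most $e^{-\beta m'/m''}\le e^{1-\beta}$. Hence

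$$
P\big(\exists n\in[m,2m]:S_n\ge\sqrt{2n\beta}\big)\le2e\,\beta e^{-\beta}. \tag{15}
$$

If $D(\epsilon)>s$, then the event in (15) occurs for $S_n=-S_{a^*,n}$, for some $m\in\{1,2,4,\dots\}$ and
$$\beta=m\epsilon^2/2+h(s/(2\kappa m)).$$
Since $h\ge1$, this value satisfies $\beta\le(1+m\epsilon^2/2)\,h(s/(2\kappa m))$. Also,
$$\int_0^\infty h(r)e^{-h(r)}\,dr\le\int_0^\infty\frac{4\,dr}{(e+r)\log^2(e+r)}=4 .$$
Summing (15) over $m$ and integrating over $s$ therefore gives

$$
\mathbb ED(\epsilon)\le16e\,\kappa\sum_{m\in\{1,2,4,\dots\}}m\Big(1+\frac{m\epsilon^2}2\Big)e^{-m\epsilon^2/2}\le\frac{C\kappa}{\epsilon^2}.
$$

**Step 2: early selections.** In Steps 2 and 3, we consider only actions with $\Delta_a\ge\gamma$. Call a selection of $a$ after $s$ steps of Stage 2 *early* if $s\le D(\delta\Delta_a)$.

If $a$ has then completed $k$ epochs, the new epoch has length $(2k+1)d_a\le3k^2d_a\le3s$. So it ends by step $4s$. Since $D$ is nonincreasing, the early epochs of all actions with gap at least $w$ occupy at most $4D(\delta w)$ steps in total. By (14), their expected contribution to $\sum_a\Delta_aN'_a$ is at most

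$$
\int_0^\infty4\,\mathbb ED(\delta\max\{w,\gamma\})\,dw\le\frac{C\kappa\sigma^2}{\delta^2\gamma}. \tag{16}
$$

**Step 3: the other selections.** Put $v_a=\tau^2/d_a$. After $k$ epochs with $n=k^2d_a$ plays, Lemma 1 gives

$$
|\bar y_a-x_a^*-S_{a,n}/n|\le3\tau k/n=3\sqrt{v_a/n}.
$$

The same bound holds for $a^*$. At a selection of $a$ that is not early, it implies $U'_{a^*}\ge x^*_{a^*}-\delta\Delta_a$. Since $U'_a\ge U'_{a^*}$ and $s\le T$, we get

$$
(1-\delta)\Delta_a\le\frac{S_{a,n}}n+6\sqrt{\frac{v_a}n}+\sigma\sqrt{\frac{2h(T/(\kappa n))}n}. \tag{17}
$$

This forces $n\le\bar n_a$, where

$$
\bar n_a=\nu_a(\delta\Delta_a)+\frac{36v_a}{\delta^2\Delta_a^2}+\frac{2\sigma^2}{(1-3\delta)^2\Delta_a^2}\,h\Big(\frac{T\Delta_a^2}{\kappa\sigma^2}\Big).
$$

Indeed, if $n>\bar n_a$, then each of the first two terms on the right of (17) is at most $\delta\Delta_a$. Also $n\ge\sigma^2/\Delta_a^2$, so the third term is less than $(1-3\delta)\Delta_a$. This contradicts (17).

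At the end of the selected epoch, the number of plays of $a$ is
$$(k+1)^2d_a\le(1+\delta)\bar n_a+(1+1/\delta)d_a .$$
The right side is also at least $d_a$, the length of the initial epoch. So it bounds the number of plays of $a$ outside early epochs.

Multiply by $\Delta_a$ and take expectations, using (14) and Lemma 5. Adding (16) gives

$$
\begin{aligned}
\mathbb E\sum_{a:\Delta_a\ge\gamma}\Delta_aN'_a\le{}&(2+C\delta)\sum_{a:\Delta_a\ge\gamma}\frac{\sigma^2}{\Delta_a}\,h\Big(\frac{T\Delta_a^2}{\kappa\sigma^2}\Big)\\
&+\frac C{\delta^2}\bigg(\frac{\kappa\sigma^2}\gamma+\sum_{a:\Delta_a\ge\gamma}\frac{\sigma^2}{\Delta_a}+K\tau\bigg).
\end{aligned}\tag{18}
$$

**Step 4: the number of epochs.** Let $a\ne a^*$ be arbitrary. All but possibly the last of its epochs are complete, so $M'_a\le1+\sqrt{N'_a/d_a}$. Hence

$$
\tau M'_a\le\tau+\sqrt{v_aN'_a}\le\tau+\delta\gamma_aN'_a+\frac{v_a}{\delta\gamma_a}.
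$$

Lemma 5 gives $\mathbb E[v_a]/\gamma_a\le C(\tau+\sigma^2/\gamma_a)$. Moreover, $\sum_{a\ne a^*}\gamma_aN'_a\le\Gamma+\sum_{a:\Delta_a\ge\gamma}\Delta_aN'_a$. The left side in Lemma 6 is therefore at most

$$
(1+6\delta)\Big(\Gamma+\mathbb E\sum_{a:\Delta_a\ge\gamma}\Delta_aN'_a\Big)+\frac C\delta\sum_{a\ne a^*}\Big(\tau+\frac{\sigma^2}{\gamma_a}\Big).
$$

Substituting (18) completes the proof. ∎

### A.9 Proofs of Theorems 1 and 2

Combine (6) with Lemmas 4 and 6 at $\delta=1/6$, and use $h(r)\le4\log(e+r)$. For every $\gamma\in(0,1]$, this gives

$$
\mathbb E[R(T)]\le C\Bigg(\Gamma+\frac{\kappa\sigma^2}\gamma+\sum_{a\ne a^*}\bigg[\frac{\sigma^2}{\gamma_a}\log\Big(e+\frac{T\gamma_a^2}{\kappa\sigma^2}\Big)+\tau\Psi\Big(\frac1{\gamma_a}\Big)\bigg]\Bigg). \tag{19}
$$

**Theorem 1.** Take $\gamma=\Delta_{\min}$, so that $\Gamma=0$ and $\gamma_a=\Delta_a$. For $\kappa=1$, the sum in (19) absorbs the term $\sigma^2/\gamma$. This proves (3).

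For the asymptotic claim, keep $\kappa$ and $\delta$ arbitrary. In (6) and the bounds of Lemmas 4 and 6, only the terms containing $h$ depend on $T$. Since $h(r)/\log r\to1$,
$$\limsup_{T\to\infty}\frac{\mathbb E[R(T)]}{\log T}\le(2+C\delta)\sum_{a\ne a^*}\frac{\sigma^2}{\Delta_a}.$$
Letting $\delta\to0$ proves the claim. ∎

**Theorem 2.** The lower bound was proved in Section A.1. For the upper bound, use (19) with $\kappa=K$ and the value of $\gamma$ in the theorem.

If $\Gamma\ne0$, then $\gamma>\Delta$, so $\gamma$ equals $\sigma\sqrt{K/T}$ or $K\tau/T$. In either case, $\Gamma\le K\sigma^2/\gamma+K\tau$.

By monotonicity, $\Psi(1/\gamma_a)\le\Psi(1/\gamma)$. Finally, $\log(e+\lambda^2r)\le2\lambda\log(e+r)$ for $\lambda\ge1$ and $r\ge0$. Taking $\lambda=\gamma_a/\gamma$ gives

$$
\frac{\sigma^2}{\gamma_a}\log\Big(e+\frac{T\gamma_a^2}{K\sigma^2}\Big)\le\frac{2\sigma^2}\gamma\log\Big(e+\frac{T\gamma^2}{K\sigma^2}\Big).
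$$

Substituting these three bounds into (19) proves the upper bound in (4). ∎
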